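# Golden Tickets for Informed Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

An auction is *not obviously manipulable (NOM)* if no lie improves a bidder's best or worst case over the bids of her opponents. Such auctions can collect almost the whole surplus, but the definition presumes that bidders know nothing about one another. We ask how much revenue survives when each bidder may know all but $r$ of the other bids, so that $r=0$ is strategyproofness.

We consider single-parameter bidders with values in $\{1,\dots,q\}$, downward-closed feasible sets, and lotteries over deterministic, individually rational auctions without positive transfers. For $r+1\le\log_2 q$, the surplus that must be given up in the worst case is $\Theta(q^{1/(r+1)})$ times the maximum number of winners. For digital goods it is $q^{1-r}$ per bidder for every $r$, up to a factor polynomial in $r$ and $\log q$. Deterministic auctions meet both bounds up to an additive term which, for fixed $q$ and $r$, is sublinear in the number of bidders. Our mechanisms place *golden tickets* and *wooden spoons* on sparse sets that meet every subgrid of bid profiles, which ties the design problem to the Turán problem for hypercubes.

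## 1 Introduction

A seller who does not know her buyers' values must leave them some surplus in return for the truth. How much she must leave depends on which lies the buyers can recognise as profitable. Strategyproofness guards against a bidder who compares truth and lie separately at every profile of opposing bids. This is expensive: a strategyproof auction cannot in general come close to the revenue of a seller who knows the values [Goldberg et al., 2006].

Non-obvious manipulability [Troyan and Morrill, 2020] guards only against a bidder who compares best cases and worst cases. [Archbold et al., 2024] show how a seller can profit from this. Their *Willy Wonka mechanisms* charge first prices, apart from some exceptional profiles for each bidder and bid. At a *golden ticket* the bidder wins for free, and at a *wooden spoon* she loses. These profiles fix the two extremes of her utility, and elsewhere the seller keeps the entire surplus.

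The construction depends on the bidder regarding the exceptional profiles as possible. If she learns one opposing bid, she may see that her golden ticket cannot occur, and shading her bid can then become an obvious manipulation. If she learns every opposing bid, NOM becomes strategyproofness. The gap between the two concepts is therefore a matter of what bidders do not know, and in this paper we ask how much ignorance the seller needs. We call an auction *$r$-NOM* if it has no obvious manipulation for a bidder who knows all but $r$ of the other bids, whichever $r$ these are. We find that a few hidden bids are enough, however large the auction, and we determine what they are worth.

**Related Work.** [Archbold et al., 2023] characterise the allocation rules that can be implemented by NOM mechanisms with payments. [Archbold et al., 2024] introduce golden tickets and wooden spoons for values in an interval and uninformed bidders. They state a revenue guarantee that depends on the largest number of winners, and ask for guarantees independent of the feasible set. [de Keijzer et al., 2025] carry the technique to budget-feasible procurement, characterise NOM by thresholds, and obtain better guarantees by randomising the tickets. We use both thresholds and random tickets.

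[Hartman et al., 2025] grade a mechanism by the number of reports an agent must know in order to manipulate it safely. Our definition applies their known-agents approach to obvious manipulations. [Demoor et al., 2026] study housing markets under *NOM with groups*, where each agent knows the reports of her own part of a fixed partition. An $r$-NOM auction has this property for every partition whose groups each leave at least $r$ outsiders. We know of no earlier revenue bounds for NOM with informed bidders. The use of other bids in place of coin tosses appears in the derandomisation of truthful auctions by [Aggarwal et al., 2005].

Our constructions draw on the search for sparse sets of vertices that meet every $d$-dimensional subcube of a large hypercube [Alon et al., 2007]. The optimal density was conjectured to be $1/(d+1)$ until [Ellis et al., 2024] showed, using linearly dependent sets of vectors, that it is exponentially small. [Alon, 2024] improved the exponent, and [Pejić, 2026] obtained the nearly optimal bound $12d^2 2^{-d}$. An auction needs larger alphabets and two *disjoint* sets for each winner. A deterministic auction also needs every profile to lie in the sets of few winners. We prove the versions we require in full.

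**Our Contribution.** Values lie in $\{1,\dots,q\}$, so money is measured in bid increments. There are $n$ bidders, of whom at most $k$ can win together. The *loss* of an auction is the optimal social welfare minus its revenue. All auctions are individually rational and make no positive transfers, and a randomised $r$-NOM auction is a lottery over deterministic ones.

> **Main Result 1 (informal).** Every downward-closed setting has a randomised $r$-NOM auction with expected loss $O(q^{1/(r+1)})\,k$ on every profile. When $r+1\le\log_2 q$, there are settings in which this is optimal up to an absolute constant.

Strategyproof auctions can thus be forced to lose order $q$ per winner, a constant fraction of the highest value. One hidden bid reduces this to $\sqrt q$, two reduce it to $q^{1/3}$, and $\log_2 q$ reduce it to a constant number of increments. None of these rates depends on $n$.

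There are two difficulties. First, each profile is consistent with $\binom{n-1}{r}$ states of knowledge of a bidder, each of which needs a ticket, while the density of tickets must not grow with $n$. Second, a low price offered at one profile creates obligations in all of these states, and the obligations to different bidders may be jointly infeasible. We let the coarse part of the bids decide the allocation and the fine part decide the tickets. The lower bound shows that no other design improves the resulting trade-off.

When bidders do not compete for supply, the answer is different.

> **Main Result 2 (informal).** For digital goods, the optimal worst-case expected loss of a randomised $r$-NOM auction is $q^{1-r}$ per bidder, up to a factor polynomial in $r$ and $\log q$.

Each further hidden bid now divides the loss by about $q$. In contrast, for $q\ge3$ some downward-closed settings force a loss of $\Omega(1/r^2)$ per winner for every $r\ge1$.

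> **Main Result 3 (informal).** For fixed $q$ and $r\ge1$, deterministic auctions achieve both upper bounds on every profile, with an additional total loss of $O(\sqrt n\log n)$.

## 2 Preliminaries

**General setup.** We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. Each bidder $i\in[n]$ has a private value for winning in $V=[q]$, where $q\ge2$, and submits a bid in $V$. The feasible sets of winners form a family $\mathcal F\subseteq2^{[n]}$ that is *downward-closed*, meaning closed under taking subsets. Its *rank* $k$ is the size of its largest member. *Digital goods* is the case $\mathcal F=2^{[n]}$. The notation $O_{q,r}(\cdot)$ hides factors depending only on $q$ and $r$.

**Auctions.** A deterministic auction maps each profile $\boldsymbol b\in V^n$ to winners $a(\boldsymbol b)\in\mathcal F$ and payments $p_i(\boldsymbol b)$. We require individual rationality and no positive transfers: a winner pays between $0$ and her bid, and a loser pays $0$. The utility $u_i(\boldsymbol b;v)$ of bidder $i$ with value $v$ is $v-p_i(\boldsymbol b)$ if she wins and $0$ otherwise. The loss is
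$$L(\boldsymbol b)=\mathrm{OPT}(\boldsymbol b)-\sum_i p_i(\boldsymbol b)\ge0,\qquad\text{where}\quad \mathrm{OPT}(\boldsymbol b)=\max_{S\in\mathcal F}\sum_{i\in S}b_i .$$

**Incentive compatibility.** Let $0\le r\le n-1$. An *$r$-subgrid* for $i$ is a set $C$ of profiles of the other bidders in which $r$ *hidden* bids range over $V$ and the rest are fixed. An auction is *$r$-NOM* if, for all $i$, all $v,b_i\in V$ and every $r$-subgrid $C$ for $i$,
$$\max_{\boldsymbol c\in C}u_i(v,\boldsymbol c;v)\ge\max_{\boldsymbol c\in C}u_i(b_i,\boldsymbol c;v),\tag{1}$$
$$\min_{\boldsymbol c\in C}u_i(v,\boldsymbol c;v)\ge\min_{\boldsymbol c\in C}u_i(b_i,\boldsymbol c;v).\tag{2}$$
The case $r=0$ is strategyproofness and the case $r=n-1$ is NOM. Both inequalities pass to unions of subgrids, so $r$-NOM implies $(r+1)$-NOM.

**Randomisation.** A *randomised $r$-NOM auction* is a probability distribution over deterministic $r$-NOM auctions. Its incentive guarantee therefore holds even if the bidders see the coin tosses. From now on $r\ge1$ unless we say otherwise.

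## 3 Willy Wonka Mechanisms with Hidden Bids

### 3.1 Golden tickets and wooden spoons

Our lower bounds use only the following consequence of (1). It is the threshold argument of [Archbold et al., 2024] and [de Keijzer et al., 2025], applied inside a subgrid.

**Lemma 1 (Golden tickets are necessary).** *Let $r\ge0$, and consider a deterministic $r$-NOM auction and an $r$-subgrid $C$ for $i$. Suppose that with some bid, $i$ wins at a price at most $\pi$ somewhere in $C$. Then with every bid $v>\pi$ she wins at a price at most $\pi$ somewhere in $C$.*

*Proof.* For value $v$, the right side of (1) is at least $v-\pi>0$ for some bid. Hence so is the left side. ∎

For the upper bounds, partition $V$ into intervals called *cells*. Let $\tilde{\boldsymbol b}$ be obtained from $\boldsymbol b$ by rounding each bid down to the least element of its cell. An *$r$-block* is a set of complete profiles in which $r$ bids each range over one cell and the others are fixed. The rounded profile is constant on a block.

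**Definition 1 (Ticket scheme).** A *ticket scheme* consists of disjoint sets $G_\ell,S_\ell\subseteq V^n$ for each $\ell\in[k]$, both of which meet every $r$-block. The *load* of $\boldsymbol b$ is the number of indices $\ell$ with $\boldsymbol b\in G_\ell\cup S_\ell$.

Let $W$ be a *monotone* allocation rule, meaning that a winner who raises her bid still wins. Welfare maximisation, with ties broken by a fixed order on $\mathcal F$, is monotone. Let $\theta_i(\boldsymbol b_{-i})$ be the least rounded bid with which $i$ wins under $W$ against $\tilde{\boldsymbol b}_{-i}$, or $\infty$ if there is none.

> **Mechanism 1: Willy Wonka auction with hidden bids.**
>
> 1. Compute $W(\tilde{\boldsymbol b})$ and list its members as $i_1<i_2<\cdots$. All other bidders lose.
> 2. For each member $i=i_\ell$:
>    - if $\boldsymbol b\in G_\ell$, she wins and pays $\theta_i(\boldsymbol b_{-i})$ (golden ticket);
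>    - if $\boldsymbol b\in S_\ell$, she loses (wooden spoon);
>    - otherwise she wins and pays $b_i$.

A ticket goes only to a bidder who would win anyway, so tickets never conflict.

**Lemma 2 (Ticket schemes are sufficient).** *Mechanism 1 is $r$-NOM. If $W$ maximises welfare and each cell has at most $t$ elements, then*
$$L(\boldsymbol b)\le tk+q\cdot\mathrm{load}(\boldsymbol b).\tag{3}$$
*For digital goods the term $tk$ can be omitted.*

*Proof.* The outcome is feasible because $\mathcal F$ is downward-closed. Every winner pays between $\theta_i(\boldsymbol b_{-i})$ and $b_i$, so truthful utility is never negative.

Fix $i$, her value $v$ and an $r$-subgrid $C$. Suppose $i$ belongs to $W(\tilde{\boldsymbol b})$ at $\boldsymbol b=(b_i,\boldsymbol c)$, where $\boldsymbol c\in C$. Letting the hidden bids range over their cells gives an $r$-block inside $\{b_i\}\times C$. On this block the set $W(\tilde{\boldsymbol b})$, the position $\ell$ of $i$ and the threshold $\theta_i$ are constant. The block therefore contains a profile where $i$ loses and one where she wins at price $\theta_i(\boldsymbol c)$.

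It follows that every bid loses somewhere in $C$, which gives (2). For (1), let $\boldsymbol c^*$ minimise $\theta_i$ over $C$, with minimum $\theta^*$. No bid yields more than $\max(0,v-\theta^*)$. If $v\ge\theta^*$, then $v$ rounds down to at least $\theta^*$, so $W$ selects $i$ at $(v,\boldsymbol c^*)$. By the previous paragraph, truthful bidding then yields $v-\theta^*$ somewhere in $C$.

Finally, the true welfare of $W(\tilde{\boldsymbol b})$ is at least $\mathrm{OPT}(\tilde{\boldsymbol b})\ge\mathrm{OPT}(\boldsymbol b)-tk$. For digital goods it equals $\mathrm{OPT}(\boldsymbol b)$, since $W$ selects everyone. All of this welfare is collected, except at most $q$ for each ticket or spoon. ∎

For $r=1$ there is an explicit scheme. Put $s=2\lceil\sqrt q/2\rceil$ and take cells with between $s$ and $2s$ elements. Let $G_\ell$ and $S_\ell$ contain the profiles whose bids sum to $2\ell$ and $2\ell+1$ modulo $s$, respectively. A single bid moving within its cell reaches every residue, and every load is at most $\lceil2k/s\rceil$. This gives a deterministic $1$-NOM auction with loss $O(\sqrt q)\,k+q$.

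### 3.2 Sharing out the tickets

For larger $r$ we build ticket schemes from random sets. Let $B=\prod_{u=1}^w\{0,\dots,d_u\}$, where $w\ge1$ and all $d_u\ge1$, and call $\sum_u d_u$ the *length* of $B$. An *$r$-box* in $(\mathbb N^w)^m$ is the set obtained from one point by adding arbitrary elements of $B$ to $r$ specified components. A point is *even* or *odd* according to the sum of all its entries.

**Definition 2 (Markable).** $B$ is *$(r,\delta)$-markable* if for every $m$ there is a random set $H\subseteq(\mathbb N^w)^m$ such that:

1. $H$ always contains an even point and an odd point of every $r$-box;
2. each point lies in $H$ with probability at most $\delta$.

Even points will be tickets and odd points will be spoons. To remove the randomness we would like to give each winner an independent set and take a union bound over profiles. There are too many profiles for this, so we compress them first.

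**Lemma 3 (Sharing out the tickets).** *Suppose $B$ is $(r,\delta)$-markable and every cell has at least $|B|$ elements. Then there are*

1. *a random ticket scheme with $\Pr[\boldsymbol b\in G_\ell\cup S_\ell]\le\delta$ for all $\boldsymbol b$ and $\ell$;*
2. *a fixed ticket scheme in which every load is at most $2r^2\delta k+O_{q,r}(\sqrt n\log n)$.*

*Proof.* Choose $\lambda:V\to B$ mapping each cell onto $B$. Applied to every bid, $\lambda$ maps each $r$-block onto an $r$-box. For the first part, let $G_\ell$ and $S_\ell$ be the preimages of the even and odd points of $H$.

For the second part, put $\nu=\lceil\sqrt n\rceil$ and $m=r^2\nu$. Give the bidders distinct pairs $(\alpha_j,\beta_j)\in\{0,\dots,\nu-1\}^2$. For $0\le t<r^2$ define
$$\varphi_t(j)=\alpha_j+t\beta_j\in\{0,\dots,m-1\}.$$
Two bidders collide for at most one $t$. Since $\binom r2<r^2$, on any set of $r$ bidders some $\varphi_t$ is injective.

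Let $y^t(\boldsymbol b)\in(\mathbb N^w)^m$ have $z$-th component $\sum_{j:\varphi_t(j)=z}\lambda(b_j)$. Its parity is that of $\lambda(\boldsymbol b)$, whatever $t$ is. Each $r$-block is mapped onto an $r$-box by some $y^t$.

Draw independent copies $H_1,\dots,H_k$ of $H$. If $y^t(\boldsymbol b)\in H_\ell$ for some $t$, put $\boldsymbol b$ in $G_\ell$ or $S_\ell$ according to whether $\lambda(\boldsymbol b)$ is even or odd. This is always a ticket scheme.

The maps $y^t$ take at most $Y=(nq)^{wm}$ values in all. For one such value, let $X$ count the sets $H_\ell$ containing it. Then $\mathbb E[2^X]\le(1+\delta)^k\le2^{2\delta k}$, so
$$\Pr[X\ge2\delta k+\log_2(2Y)]\le\frac1{2Y}.$$
For some choice of the sets, none of these events occurs. Every load is then at most $r^2(2\delta k+\log_2(2Y))$. As $w\le\log_2q$, this is the required bound. ∎

## 4 Downward-Closed Auctions

### 4.1 The upper bound

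The following construction adapts the linear dependence idea of [Ellis et al., 2024] to large alphabets.

**Lemma 4 (Tickets from linear dependence).** *Let $\kappa\ge2$ and $s=2^{\kappa+1}$. Then $B=\{0,1\}^{\kappa+1}$ is $(r,2(4/s)^r)$-markable.*

*Proof.* Put $f=r(\kappa-1)-1\ge0$, so that $2^{-f}=2(4/s)^r$. For $j\in[m]$ choose independent uniformly random linear maps $A_j:\mathbb F_2^\kappa\to\mathbb F_2^{m+r\kappa}$.

Given a point, let $u_j\in\mathbb F_2^\kappa$ consist of the first $\kappa$ entries of its $j$-th component modulo $2$, and let $Z=\{j:u_j\ne0\}$. Put the point in $H$ if the vectors $(A_ju_j)_{j\in Z}$, truncated to their first $|Z|+f$ coordinates, are linearly dependent. These vectors are uniform and stochastically independent. A union bound over subsets of $Z$ gives probability at most $2^{-f}$.

Consider an $r$-box whose varying components form the set $R$. The vectors $u_j$ with $j\notin R$ are fixed, and we let $Z_0$ index the nonzero ones. The vectors $(u_j)_{j\in R}$ take all possible values. Consider the linear map
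$$\big((\mu_j)_{j\in Z_0},(u_j)_{j\in R}\big)\longmapsto\sum_{j\in Z_0}\mu_jA_ju_j+\sum_{j\in R}A_ju_j,\qquad\mu_j\in\mathbb F_2,$$
truncated to $|Z_0|+r+f=|Z_0|+r\kappa-1$ coordinates. Its domain has dimension $|Z_0|+r\kappa$, so its kernel contains a nonzero element.

This element specifies $(u_j)_{j\in R}$ together with a nontrivial dependence among $(A_ju_j)_{j\in Z}$. Since $|Z|\le|Z_0|+r$, the corresponding points of the box lie in $H$. Membership in $H$ ignores the last entry of each component, so these points include both parities. ∎

**Theorem 1.** *Every downward-closed setting of rank $k$ has a randomised $r$-NOM auction with $\mathbb E[L(\boldsymbol b)]\le37\,q^{1/(r+1)}k$ for all $\boldsymbol b$. It also has a deterministic $r$-NOM auction with*
$$L(\boldsymbol b)\le37\,q^{1/(r+1)}k+O_{q,r}(\sqrt n\log n)\quad\text{for all }\boldsymbol b.$$

*Proof.* Put $x=q^{1/(r+1)}$ and let $s$ be the power of two in $[8x,16x)$. If $s>q$, then serving nobody loses at most $qk\le16xk$.

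Otherwise take cells with between $s$ and $2s$ elements. Run Mechanism 1 with the welfare-maximising rule and the schemes given by Lemmas 3 and 4. The first term of (3) is at most $32xk$. Also $\delta\le2^{1-r}x^{-r}$, so
$$q\delta\le2r^2q\delta\le4r^22^{-r}x\le5x.$$
Both bounds now follow from (3). ∎

Making the increments proportional to the bids gives a competitive ratio independent of the feasible set.

**Corollary 1.** *Let $V=\{(1+\eta)^j:0\le j<q\}$, where $0<\eta\le1$ and $q\ge16\eta^{-1/(r+1)}$. Let $W$ be a monotone $\alpha$-approximation to the optimal welfare in a downward-closed setting. Then some randomised $r$-NOM auction has expected revenue at least $\alpha(1-33\eta^{r/(r+1)})\,\mathrm{OPT}(\boldsymbol b)$ on every profile.*

*Proof.* The incentive argument and the ticket schemes use only the order on $V$. Repeat the construction with $x=\eta^{-1/(r+1)}$. Rounding retains at least a fraction $(1+\eta)^{-2s}\ge1-32\eta^{r/(r+1)}$ of each bid. Each member of $W(\tilde{\boldsymbol b})$ pays her full bid except with probability $\delta\le x^{-r}=\eta^{r/(r+1)}$. ∎

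### 4.2 The lower bound

A *market* consists of teams $0,1,\dots,T$, where $T=2q^{2r}$. Each team has one *leader* and $r$ *partners*, and a set of bidders is feasible if it lies within one team. We take $g$ disjoint markets, with no constraints between them, so that $k=g(r+1)$ and $n=(T+1)k$.

The argument runs as follows. To avoid losing welfare, the seller must serve a leader with a middling bid when her partners bid near the top. She then owes that leader a valuable golden ticket. She can rarely place it where the partners bid low, because by Lemma 1 this would commit her to serving too many competing teams. The tickets are thus confined to a small corner of the subgrid, where they are dense.

**Theorem 2.** *Let $q\ge3$ and $g\ge1$. In the setting above, every randomised $r$-NOM auction has a profile with expected loss at least $k/(4(r+1)^2)$. If $r+1\le\log_2q$, it has a profile with expected loss at least $q^{1/(r+1)}k/184$.*

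*Proof.* We give a distribution over profiles under which every deterministic $r$-NOM auction has the stated expected loss. Averaging then proves the theorem. The markets receive independent bids. Welfare and revenue add over markets, and fixing the bids outside one market leaves an $r$-NOM auction on it. So it suffices to treat a single market.

*The background.* Put $h=\lfloor q/2\rfloor$ and fix an integer $1\le\sigma\le h$. For partners' bids $\boldsymbol c\in V^r$ define
$$D(\boldsymbol c)=\sum_j(q-c_j),\qquad\Delta=\{\boldsymbol c\in V^r:D(\boldsymbol c)\le\sigma\}.$$
Since $q\ge3$, the all-ones vector lies outside $\Delta$. In a *background team* the leader bids $h+1$ and the partners' bids are uniform on $V^r\setminus\Delta$. The members of team $0$ all bid $1$. Each of these teams bids at most $h+rq-\sigma$ in total.

Let $t\in[T]$, and let $\boldsymbol z$ be the bids of the other teams. Call $\boldsymbol c$ *cheap* for $(t,\boldsymbol z)$ if, against $(\boldsymbol c,\boldsymbol z)$, the leader of $t$ has some bid that wins at a price at most $h$. Call $(t,\boldsymbol z)$ *confined* if all its cheap vectors lie in $\Delta$.

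*Confinement is likely.* Draw teams $1,\dots,T$ independently from the background. Suppose the vector $\boldsymbol c_t$ drawn for team $t$ is cheap. Apply Lemma 1 with the partners of team $0$ hidden. It shows that the leader of $t$, bidding $h+1$, wins at a profile that differs from the drawn one only in those hidden bids. There are $q^r$ such profiles, and each has at most one winning leader. So $\boldsymbol c_t$ is cheap for at most $q^r$ teams.

For uniformly random $t$, the vector $\boldsymbol c_t$ is therefore cheap with probability at most $q^r/T$. It is independent of $(t,\boldsymbol z)$ and uniform on at most $q^r$ points. Hence
$$\Pr[(t,\boldsymbol z)\text{ is not confined}]\le q^{2r}/T=1/2.$$

*The distribution.* Draw $(t,\boldsymbol z)$ as above. With probability $1/2$, the leader of $t$ bids $h$ and all her partners bid $q$. Otherwise she bids $q$ and her partners' bids are uniform on $\Delta$.

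Fix a confined pair $(t,\boldsymbol z)$ and consider the first of these profiles. If the leader loses there, revenue is at most $\max(rq,\,h+rq-\sigma)$, while the optimum is $h+rq$. The loss is then at least $\sigma$.

If she wins there, she pays at most $h$. Apply Lemma 1 with her own partners hidden. It gives a vector $\boldsymbol c$ against which she wins with bid $q$ at a price at most $h$. This vector is cheap, so it lies in $\Delta$, and the loss at that profile is at least $q-h\ge q/2$. Since loss is never negative, the two cases give
$$\mathbb E[L]\ge\frac14\min\Big(\sigma,\frac q{2|\Delta|}\Big).\tag{4}$$

*The choice of $\sigma$.* Taking $\sigma=1$ gives $|\Delta|=r+1$ and $\mathbb E[L]\ge1/(4(r+1))$. There are $k/(r+1)$ markets, so the first claim follows.

For the second claim, put $x=q^{1/(r+1)}\ge2$ and $\sigma=\lceil rx/15\rceil$. As $r\le x^r$, we have $\sigma\le\lceil q/15\rceil\le h$. Let $\xi=1-3/(2x)$. Then $\xi\ge e^{-3/x}$, because $1-u\ge e^{-2u}$ on $[0,3/4]$. Using $2/3\le e^{-2/5}$ and $e^{r/5}\ge(r+1)/5$, we obtain
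$$|\Delta|\le\xi^{-\sigma}\sum_{\boldsymbol c\in V^r}\xi^{D(\boldsymbol c)}\le\xi^{-\sigma}(1-\xi)^{-r}\le e^{r/5+3/2}\Big(\frac{2x}3\Big)^r\le\frac{23\,x^r}{r+1}.$$
Thus $q/(2|\Delta|)\ge(r+1)x/46$, and also $\sigma\ge(r+1)x/30$. By (4), each market loses at least $(r+1)x/184$ in expectation. ∎

In these settings $n/k$ depends only on $q$ and $r$. The additive term in Theorem 1 is therefore $o(k)$ as $g$ grows, and for $r+1\le\log_2q$ the deterministic bound is also tight up to an absolute constant.

## 5 Digital Goods

### 5.1 Nearly optimal tickets

For digital goods no rounding is needed, and the loss is governed by the density of tickets alone. Lemma 4 is too weak here, since it wastes a factor exponential in $r$. The next lemma extends the bound of [Pejić, 2026] from cubes to boxes and provides both parities. It follows the same plan: mark the linearly degenerate points, group the others by a subspace, and select groups at random.

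**Lemma 5 (Tickets from signatures).** *Let $d$ be $r$ times the length of $B$, and let $K=|B|^r$. Then $B$ is $(r,500d^2/K)$-markable.*

*Proof.* If $K\le500d^2$ we mark every point, so assume otherwise. Note that $K\le2^d$, and hence $d\ge3$. An $r$-box has at least two nontrivial sides, since with only one we would have $K=d+1$.

Identify a point $y\in\mathbb N^{wm}$ with the finite set $X=\{(j,t):1\le t\le y_j\}$. Its parity is that of $|X|$. Let $A$ be a uniformly random matrix over $\mathbb F_2$, with rows indexed by all pairs $(j,t)$ and columns by the positive integers. Write $A_X$ for the submatrix with rows in $X$. Call $X$

- *row-deficient* if the rows of $A_X$, restricted to columns $1,\dots,|X|+d$, are dependent;
- *column-deficient* if columns $4d+1,\dots,|X|+3d$ of $A_X$ are dependent.

A union bound over linear combinations shows that each event has probability at most $2^{-d}\le1/K$.

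Let $N(X)$ be the space of vectors supported on coordinates $1,\dots,|X|+2d$ and annihilated by $A_X$. Let $\rho$ be projection onto the first $4d$ coordinates. The *signature* of $X$ is the pair
$$\big(|X|\bmod2d,\ \rho(N(X))\big).$$

*Regular boxes.* Take an $r$-box with least member $X_0$ and greatest member $X_1$, so that $|X_1|=|X_0|+d$. Delete the lowest level of one nontrivial side and the highest level of another. The remaining *inner box* has at least $K/4$ points. Its least member $P$ has one more element than $X_0$, and its greatest member $Q$ has one fewer than $X_1$.

If $Q$ and $X_1$ are both row-deficient, or $P$ and $X_0$ are both column-deficient, then the box contains deficient points of both parities. Otherwise call the box *regular*. Put $\beta=|P|$, so that $|X_0|=\beta-1$ and $|X_1|=\beta+d-1$. In a regular box:

(a) the rows of $A_Q$ are independent on columns $1,\dots,\beta+2d$;

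(b) columns $4d+1,\dots,\beta+3d-1$ of $A_P$ are independent.

Indeed, (a) holds if either $Q$ or $X_1$ is not row-deficient, and (b) holds if either $P$ or $X_0$ is not column-deficient.

*Signatures are distinct.* For a regular box, let $U$ be the space of vectors supported on coordinates $1,\dots,\beta+3d-1$ and annihilated by $A_P$. By (b), $\rho$ is injective on $U$. For $X$ in the inner box, $N(X)$ is the subspace of $U$ on which the following functionals vanish: the rows indexed by $X\setminus P$, and the coordinates beyond $|X|+2d$.

Let $X\ne X'$ be points of the inner box whose sizes agree modulo $2d$. Their sizes are then equal. By (a), their rows span different subspaces of $\mathbb F_2^{|X|+2d}$, so $N(X)\ne N(X')$. As $\rho$ is injective on $U$, their signatures differ.

*There are few sets of signatures.* By the description of $N(X)$, the signatures occurring in the inner box of a regular box are determined by the following data:

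- $\beta\bmod2d$, with $2d$ choices;
- the list of positive side lengths of the inner box, which sum to $d-2$, with at most $2^d$ choices;
- the subspace $\rho(U)\subseteq\mathbb F_2^{4d}$, with at most $2^{16d^2}$ choices;
- the functionals on $\rho(U)$ induced by the $d-2$ rows in $Q\setminus P$ and the $d-1$ coordinates $\beta+2d+1,\dots,\beta+3d-1$, with at most $2^{8d^2}$ choices.

For each regular box, under each matrix $A$, take the set of signatures of its even inner points and the set of signatures of its odd inner points. Let $\mathcal S$ be the family of all these sets. Then $|\mathcal S|\le4d\cdot2^{d+24d^2}\le2^{25d^2}$. Each parity makes up at least a third of the inner box, so every set in $\mathcal S$ has at least $K/12$ members.

*Choosing $H$.* Colour all signatures independently and uniformly with $J=\lfloor K/(240d^2)\rfloor$ colours. The probability that some set in $\mathcal S$ misses some colour is at most
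$$|\mathcal S|\,J\,e^{-K/(12J)}\le2^{25d^2+d}e^{-20d^2}<1.$$
Fix a colouring for which this does not happen. It does not depend on $A$.

Now draw $A$ and, independently, a uniformly random colour. Let $H$ contain all deficient points and all points whose signature has that colour. Every $r$-box, regular or not, has points of both parities in $H$. Each point lies in $H$ with probability at most $2/K+1/J\le(2+480d^2)/K$. ∎

### 5.2 The optimal loss

**Theorem 3.** *Consider digital goods with $n$ bidders.*

1. *For $r\ge1$, some randomised $r$-NOM auction has expected loss $O\big(r^2(r+\log q)^2\big)\,q^{1-r}n$ on every profile.*
2. *For $r\ge1$, some deterministic $r$-NOM auction has loss $O\big(r^4(r+\log q)^2\big)\,q^{1-r}n+O_{q,r}(\sqrt n\log n)$ on every profile.*
3. *For $r\ge0$, every randomised $r$-NOM auction has expected loss at least $\frac3{16}q^{1-r}n$ on a uniformly random profile.*

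*Proof.* Let $j\ge0$ be least such that $t=\lfloor q/2^j\rfloor\le2r$. Take $B=\{0,\dots,t-1\}\times\{0,1\}^j$, omitting the first factor if $t=1$. Then $|B|\le q$. If $j=0$ then $|B|=q$, and otherwise $t\ge r$ and $|B|\ge qr/(r+1)$. In either case $K\ge q^r/e$ and $d\le r(2r+\log_2q)$.

Lemma 5 now gives $\delta=O(r^2(r+\log q)^2)\,q^{-r}$. The first two parts follow from Lemmas 2 and 3, with $V$ as the only cell.

For the third part it suffices to consider a deterministic auction. The loss is the sum of the nonnegative terms $b_i-p_i(\boldsymbol b)$. Fix $i$, and partition the profiles of the other bidders into $r$-subgrids with a common hidden set. In one such subgrid $C$, let $v_0$ be the least bid with which $i$ ever wins, or $q+1$ if there is none.

Each bid $v<v_0$ always loses, and so contributes $v$. By Lemma 1, each bid $v>v_0$ contributes at least $v-v_0$ somewhere in $C$. The total over the $q^{r+1}$ profiles in $V\times C$ is therefore at least
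$$\frac{v_0(v_0-1)}2+\frac{(q-v_0)(q-v_0+1)}2\ge\frac{q^2-1}4\ge\frac{3q^2}{16}.$$
Averaging over subgrids and summing over bidders completes the proof. ∎

With two values, the connection to hypercubes runs in both directions. Let $\gamma$ be the least density of a subset of $\{1,2\}^{n-1}$ that meets every $r$-dimensional subcube.

**Claim 1.** *For digital goods with $q=2$, the optimal worst-case expected loss of a randomised $r$-NOM auction lies between $\gamma n/2$ and $\gamma n$.*

*Proof.* Let $H$ be an optimal set, with the two values in each coordinate swapped independently with probability $1/2$. If $\boldsymbol b_{-i}\in H$, let bidder $i$ lose with bid $1$ and win at price $1$ with bid $2$. Otherwise she wins and pays her bid.

A bidder with value $1$ never has positive utility. A bidder with value $2$ attains the largest possible utility, $1$, somewhere in every subcube by bidding truthfully, while lying gives her $0$ somewhere in every subcube. The auction is thus $r$-NOM, and its expected loss is $\gamma n$ on every profile.

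Conversely, take a deterministic $r$-NOM auction and a bidder $i$. Consider the profiles $\boldsymbol b_{-i}$ at which $b_i-p_i(\boldsymbol b)\ge1$ for at least one of her two bids. They meet every subcube: either bid $1$ never wins there, or Lemma 1 gives bid $2$ a price at most $1$. So bidder $i$ contributes at least $\gamma/2$ to the expected loss on a uniformly random profile. ∎

## 6 Conclusion

We have measured the revenue available between strategyproofness and non-obvious manipulability, for single-parameter bidders on a finite grid. The revenue of Willy Wonka mechanisms depends very little on bidders being uninformed. In downward-closed settings, the optimal loss of randomised auctions is of order $q^{1/(r+1)}$ per winner for $r+1\le\log_2q$, at which point it is a constant number of increments. For digital goods it falls exponentially in $r$.

Several questions remain. For $q\ge3$ and $r$ beyond $\log_2q$, our bounds for general settings are $\Omega(1/r^2)$ and $O(1)$ per winner. Does the loss tend to zero? For digital goods, Claim 1 shows that closing the polynomial gap would determine the hypercube hitting density up to a constant factor. We also do not know whether the additive term for deterministic auctions can be made independent of $n$, as it can for $r=1$. Finally, our results do not cover multiparameter bidders or procurement, and our lower bounds do not cover auctions that are $r$-NOM only in expectation. What is a hidden bid worth in those settings?
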